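# Relative-Error Data Sampling for Gaussian Kernel Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to powers of $\ln(1/\eta)$, how many columns of a Gaussian kernel matrix are needed in the worst case to match its rank-$k$ SVD within a factor $1+\eta$ in the spectral norm. For data in $\mathbb R^d$, this number is linear in $k$ and independent of the number of data points, their diameter and the length parameter. On the line it is $2k$. In the plane the oversampling factor is polylogarithmic in $1/\eta$, and for $d\ge3$ it is $\eta^{-(d-1)/2+o(1)}$. No assumption is made on the distribution of the data or on the decay of the spectrum.

**Keywords:** Gaussian kernel, interpolative decomposition, Nyström approximation, numerical rank, subsampling.

## 1 Introduction

Kernel methods for dimensionality reduction and function extension become affordable once the dataset is replaced by a small sample. The multiscale scheme of Bermanis, Averbuch and Coifman [4] selects such a sample in every scale. For a set $D\subset\mathbb R^d$ of $n$ points, it forms the matrix $G$ with entries

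$$g_\epsilon(x,y)\triangleq\exp(-|x-y|^2/\epsilon),\qquad x,y\in D, \tag{1.1}$$

and computes an interpolative decomposition (ID) $G\approx BP$. Here $B$ consists of the columns indexed by a sample $S\subset D$. The error of the best such decomposition is at most that of the Nyström approximation:

$$\mathrm{err}_{\rm ID}(S)\triangleq\min_P\|G-BP\|\ \le\ \mathrm{err}_{\rm Nys}(S)\triangleq\|G-BG_{SS}^{-1}B^T\|, \tag{1.2}$$

where $\|\cdot\|$ is the spectral norm.

Let $\sigma_1\ge\dots\ge\sigma_n>0$ be the singular values of $G$. The best rank-$k$ error is $\sigma_{k+1}$. A theme of [4] is that the numerical rank of $G$ is bounded independently of $n$. However, the ID estimates used there are those for general matrices, and they exceed $\sigma_{k+1}$ by a factor that grows with $n$. This suggests the following question:

*Does the Gaussian structure alone guarantee that $O(k)$ sampled data points are as accurate as $k$ singular vectors, for every dataset and every scale?*

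We show that it does, up to any factor $1+\eta$, and we find the cost of making $\eta$ small. Throughout, $c$ and $C$ denote positive constants that depend only on $d$.

**Theorem 1.1.** *Let $k\ge1$, $\epsilon>0$ and $0<\eta\le1/4$.*

*(a) Every dataset in $\mathbb R^d$ with $n>k$ points has a sample with $\mathrm{err}_{\rm Nys}(S)\le(1+\eta)\sigma_{k+1}$ whose size is at most the upper bound below.*

*(b) There is a dataset in $\mathbb R^d$ for which every sample with $\mathrm{err}_{\rm ID}(S)\le(1+\eta)\sigma_{k+1}$ has size at least the lower bound below.*

| | lower bound | upper bound |
|---|---|---|
| $d=1$ | $2k$ | $2k$ |
| $d=2$ | $ck\ln(1/\eta)$ | $Ck\ln^{13}(1/\eta)$ |
| $d\ge3$ | $ck\,\eta^{-(d-1)/2}\ln^{-(d-1)/2}(1/\eta)$ | $Ck\,\eta^{-(d-1)/2}\ln^{(3d+1)/2}(1/\eta)$ |

By Eq. 1.2, both bounds hold for both errors. The case $d=1$ is essentially classical and is included for comparison. The contribution is the case $d\ge2$.

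The construction has two phases. First, we find a few cubes of side $\sqrt\epsilon$ whose deletion lowers the *largest* singular value to about $\sigma_{k+1}$. Then, we sample only the data in these cubes. The cost of the second phase is controlled by an inequality that compares the numerical ranks of a Gaussian kernel matrix at two precisions.

Earlier work is discussed in Section 2. Section 3 proves the inequality for numerical ranks. Sections 4 and 5 prove parts (a) and (b) of the theorem.

## 2 Related works

For a general matrix, $k$ columns give the spectral error $\sqrt{1+k(n-k)}\,\sigma_{k+1}$ [14]. Oversampling does not remove the dependence on $n$: with $m\ge2k$ columns, the worst-case factor is of order $\sqrt{n/m}$ [7]. For Nyström approximation in the trace norm, about $k/\eta$ columns give the factor $1+\eta$ [15]. See [11] for a recent survey.

A spectral Nyström error $t$ is attainable with $O\big(1+\sum_j\sigma_j/(\sigma_j+t)\big)$ columns. This follows from the version of Batson–Spielman–Srivastava sparsification in [8] and, up to a logarithm, from leverage score sampling [19]. It gives a relative bound when $\sum_{j>k}\sigma_j=O(k\sigma_{k+1})$. Decay assumptions also underlie the improved trace norm bounds in [10]. General Gaussian kernel matrices violate this tail condition, as one dense cluster with many isolated points shows. The Gaussian estimates in [2, 3, 4] are stated in terms of the region that contains the data, and do not compare the error with the actual $\sigma_{k+1}$. We know of no earlier bound of the form in Theorem 1.1(a) for $d\ge2$, even with a large constant in place of $1+\eta$.

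On the line, the Gaussian kernel is totally positive. Melkman and Micchelli [18] showed that sections of such kernels at the zeros of an eigenfunction span optimal subspaces; see [12] for matrices. Section 4.1 adapts their argument.

Several other ideas are borrowed. Section 4.2 uses IMS localization [9]. Lemma 4.5 combines a duality in the spirit of Biswal, Lee and Rao [5], the minimal cycle of Alon, Seymour and Thomas [1], and the averaging over projection centers of Hardt, Kinderlehrer and Lin [16]. Section 5.3 uses an explicit version of the Kolmogorov–Barzdin embedding of expanders (see [13]).

## 3 Numerical rank at two precisions

This section shows that data which occupies few cubes can be sampled to high relative accuracy. By rescaling, we assume from now on that $\epsilon=1$, and we write $g=g_1$. A *unit cube* is a set $z+[0,1)^d$ with $z\in\mathbb Z^d$.

### 3.1 Weighted datasets

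**Definition 3.1.** A *weighted dataset* is a finitely supported positive measure $\mu=\sum_xw_x\delta_x$. Its kernel matrix is $G_\mu\triangleq(\sqrt{w_xw_y}\,g(x,y))$, with eigenvalues $\sigma_1(\mu)\ge\sigma_2(\mu)\ge\dots$, padded by zeros. Its *numerical rank at level $t$* is

$$R(\mu,t)\triangleq\#\{j:\sigma_j(\mu)>t\}.$$

Let $\mathcal H$ be the complex Hilbert space with reproducing kernel $g$. Its squared norm is a constant multiple of $\int|\hat f(\xi)|^2e^{|\xi|^2/4}d\xi$. The map $Jf\triangleq(\sqrt{w_x}f(x))_x$ satisfies $JJ^*=G_\mu$ and $\|Jf\|^2=\int|f|^2d\mu$. Hence, by the min-max principle, $\nu\le\mu$ implies $\sigma_j(\nu)\le\sigma_j(\mu)$ for all $j$. We use this monotonicity freely.

Define

$$\mathrm{err}(\mu,S)\triangleq\sup\Big\{\int|f|^2d\mu:\ \|f\|_{\mathcal H}\le1,\ f|_S=0\Big\}.$$

For unit weights, $G-BG_{SS}^{-1}B^T=J\Pi J^*$, where $\Pi$ is the orthogonal projection on the functions that vanish on $S$. So in this case $\mathrm{err}(\mu,S)=\mathrm{err}_{\rm Nys}(S)$. For every $Z\subset\mathbb R^d$, splitting the integral gives

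$$\mathrm{err}(\mu,S)\le\mathrm{err}(\mu|_Z,S)+\sigma_1(\mu|_{Z^c}). \tag{3.1}$$

### 3.2 Increasing the precision

**Proposition 3.2.** *If $\mu$ is supported in $M$ unit cubes, then for all $t>0$ and $0<\tau\le1/2$,*

$$R(\mu,\tau t)\le(2d+1)R(\mu,t)+CM\ln^{3d/2}(1/\tau). \tag{3.2}$$

The essential point is that the last term depends neither on $t$ nor on the weights.

*Proof.* Let $k=R(\mu,t)$, so that $J$ is within distance $\sqrt t$ of an operator of rank at most $k$. Put $\omega^2=4\ln(64d^2/\tau)$. We will express $J$ through small copies of itself and an operator of low rank.

Let $v_1,\dots,v_{2d}$ be the vectors $\pm e_i$. Partition frequency space into $\Omega_0=[-\omega,\omega]^d$ and sets $\Omega_j\subset\{\xi:\xi\cdot v_j>\omega\}$. Let $\Pi_j$ be the corresponding orthogonal projections in $\mathcal H$. For $j\ge1$, define $A_jf=e^{-i\omega v_j\cdot x}\Pi_jf$. On $\Omega_j$ we have $|\xi-\omega v_j|^2\le|\xi|^2-\omega^2$. Therefore

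$$\|A_j\|\le e^{-\omega^2/8},\qquad J\Pi_j=U_jJA_j,$$

where $U_j$ is a diagonal unitary matrix.

Let $Y$ be the $\omega^2$-neighborhood of the $M$ cubes in the maximum norm, so $|Y|\le CM\omega^{2d}$. Let $\chi$ be the convolution of $1_Y$ with the normal density of covariance $\omega^2I$. On the support of $\mu$ we have $0\le1-\chi\le2de^{-\omega^2/2}$. The matrix $U_0=\mathrm{diag}(1-\chi(x))$ obeys the same bound in norm.

Consider the operator $Kf=\chi\,\Pi_0f$ on $\mathcal H$. In the coordinates $\hat f(\xi)e^{|\xi|^2/8}\in L^2$, its integral kernel is

$$(2\pi)^{-d}\hat\chi(\xi-\zeta)\,e^{(|\xi|^2-|\zeta|^2)/8},\qquad\zeta\in\Omega_0.$$

With $u=\xi-\zeta$, and since $\omega\ge1$, the squared modulus of this kernel is at most

$$|\hat1_Y(u)|^2\exp\Big(-\omega^2|u|^2+\tfrac14|u|^2+\tfrac{\sqrt d}2\omega|u|\Big)\le C|\hat1_Y(u)|^2.$$

By Plancherel's theorem, $\|K\|_{HS}^2\le C|\Omega_0||Y|\le CM\omega^{3d}$. Thus $K=K_1+K_2$ with $\operatorname{rank}K_1\le CM\omega^{3d}$ and $\|K_2\|\le1/2$.

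Since $J\Pi_0=U_0J\Pi_0+JK$ and $J=\sum_jJ\Pi_j$, we obtain

$$J=\Big(\sum_{j=1}^{2d}U_jJA_j+U_0J\Pi_0+JK_1\Big)(I-K_2)^{-1}.$$

In the first $2d+1$ terms, replace $J$ by its rank-$k$ approximation. The result has rank at most $(2d+1)k+CM\omega^{3d}$. Its distance from $J$ is at most $8de^{-\omega^2/8}\sqrt t=\sqrt{\tau t}$. □

### 3.3 From numerical rank to a sample

We use the following theorem of Cohen, Nelson and Woodruff [8, Section 4]. If a real matrix $A$ satisfies $\|A\|\le1$ and $\|A\|_F^2\le m$, where $m\ge1$, then there is a diagonal matrix $W$ with $O(m)$ nonzero entries such that

$$\|A^TW^2A-A^TA\|\le1/2. \tag{3.3}$$

**Corollary 3.3.** *Let $\mu$ be supported in $M\ge1$ unit cubes, with $R(\mu,1)\le k$, and let $0<\eta\le1/4$. Then its support contains a set $S$ with*

$$\mathrm{err}(\mu,S)\le\eta,\qquad|S|\le C\big(k+M\ln^{3d/2}(1/\eta)\big).$$

*Proof.* It suffices to consider $f$ in the real span of the Gaussians centered at the data. Restrict $J$ to this space and put $T=J^*J$ and $A=J(T+\eta)^{-1/2}$. Then $\|A\|\le1$, and Proposition 3.2 gives

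$$\|A\|_F^2=\sum_j\frac{\sigma_j(\mu)}{\sigma_j(\mu)+\eta}\le\sum_{i\ge0}2^{1-i}R(\mu,2^{-i}\eta)\le C\big(k+M\ln^{3d/2}(1/\eta)\big).$$

Let $S$ index the nonzero entries of $W$. If $f|_S=0$, then $WJf=0$. Testing Eq. 3.3 on $(T+\eta)^{1/2}f$ gives $\|Jf\|^2\le\frac12(\|Jf\|^2+\eta\|f\|^2)$. □

## 4 Construction of the sampled dataset

This section proves Theorem 1.1(a). After treating the line, we reduce the problem to the deletion of cubes from a bounded box. We solve that problem first in any dimension and then, more economically, in the plane.

### 4.1 Data on $\mathbb R$

**Proposition 4.1.** *If $d=1$, there is a sample with $|S|\le2k$ and $\mathrm{err}_{\rm Nys}(S)\le\sigma_{k+1}$.*

*Proof.* Order the points increasingly. Then $G$ is strictly totally positive. By the Gantmacher–Krein theorem [20, Chapter 5], the eigenvector $\phi$ of $\sigma_{k+1}$ has exactly $k$ sign changes, however signs are assigned to its zero entries. Its piecewise linear interpolant on $[1,n]$ thus has exactly $k$ zeros $t_1<\dots<t_k$, and changes sign at each.

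Let $a(t)\in\mathbb R^n$ list the values at $t$ of the hat functions, so that $a(p)=e_p$ for integers $p$. The matrix $A=[a(t_1),\dots,a(t_k)]$ satisfies $A^T\phi=0$. It has rank $k$, since an integer lies strictly between consecutive zeros. Let $S$ index its nonzero rows, of which there are at most $2k$. Set

$$K=G-GA(A^TGA)^{-1}A^TG.$$

Then $K=J\Pi'J^*$, where $\Pi'$ projects on $\{f:A^TJf=0\}$. This space contains all functions that vanish on $S$, so $\mathrm{err}_{\rm Nys}(S)\le\|K\|$. Moreover, $K\phi=\sigma_{k+1}\phi$, and

$$K_{pq}=\det\big([A,e_p]^TG[A,e_q]\big)\big/\det(A^TGA).$$

A matrix whose columns are vectors $a(t)$ in increasing order of $t$ has nonnegative minors. Sorting the columns and applying the Cauchy–Binet formula gives $s_ps_qK_{pq}\ge0$, where $s_p=(-1)^{\#\{i:\,t_i>p\}}$.

If $\phi_p=0$, then $e_p$ is a column of $A$, so row and column $p$ of $K$ vanish. On the remaining indices, $(s_p\phi_p)$ is an eigenvector of one strict sign of the nonnegative matrix $(s_ps_qK_{pq})$. Hence $\|K\|=\sigma_{k+1}$. □

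### 4.2 From the dataset to a bounded box

Put $m_0=4e^d$. A unit cube is *heavy* if its mass exceeds $m_0$. A weighted dataset is *light* if it has no heavy cube.

**Lemma 4.2.** *The number of heavy cubes of $\mu$ is at most $CR(\mu,1)$.*

*Proof.* Divide the unit cubes into $q^d$ classes according to their positions modulo an integer $q$. Restrict $\mu$ to the heavy cubes of one class, and scale down the weights in each cube until its mass is $m_0$. Compress the resulting kernel matrix to the orthonormal vectors $(\sqrt{w_x/m_0})_{x\in Q}$, one for each cube $Q$.

The diagonal entries of the compression are at least $m_0e^{-d}=4$. Its off-diagonal row sums are at most $m_0\sum_{z\in\mathbb Z^d\setminus0}e^{-(q-1)^2|z|^2}$, which is at most $1$ for a suitable $q=q(d)$. So all its eigenvalues exceed $1$, and the class has at most $R(\mu,1)$ heavy cubes. □

For a symmetric kernel $a\ge0$, Schur's test bounds the norm of $(\sqrt{w_xw_y}\,a(x,y))$ by $\max_x\sum_ya(x,y)w_y$. For light $\mu$, summation over unit cubes yields

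$$\|G_\mu\|\le C,\qquad\big\|\big((G_\mu)_{xy}|x-y|^2\big)\big\|\le C,\qquad\big\|\big((G_\mu)_{xy}1_{|x-y|\ge r}\big)\big\|\le Ce^{-r^2/2}. \tag{4.1}$$

It suffices to prove Theorem 1.1(a) for $\eta$ smaller than a constant depending on $d$. We assume this for the rest of the section, and fix $L=\lceil C_0\eta^{-1/2}\rceil$ with $C_0=C_0(d)$ large. A *box* is an integer translate of $[-L,L)^d$.

**Proposition 4.3.** *Suppose that $m\ge1$ has the following property: for every light $\nu$ supported in a box, there is a union $Z$ of at most $mR(\nu,1)$ unit cubes with $\sigma_1(\nu|_{Z^c})\le1+2\eta$. Then every dataset with $n>k$ has a sample with*

$$\mathrm{err}_{\rm Nys}(S)\le(1+6\eta)\sigma_{k+1},\qquad|S|\le Ckm\ln^{3d/2}(1/\eta).$$

*Proof.* Give each data point the weight $1/\sigma_{k+1}$. The resulting $\mu$ has $R(\mu,1)\le k$. Deleting its at most $Ck$ heavy cubes leaves a light dataset $\mu'$.

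Consider the boxes $X_z=Lz+[-L,L)^d$, $z\in\mathbb Z^d$. Boxes whose indices agree modulo $3$ are at distance at least $L$ from each other. By Eq. 4.1, the kernel matrix of $\mu'$ on their union is within $\eta$ of its block diagonal part. Weyl's inequality gives

$$\sum_zR(\mu'|_{X_z},1+\eta)\le3^dk.$$

Apply the assumed property to each $\mu'|_{X_z}/(1+\eta)$. Let $Z$ be the union of all the resulting cubes and the heavy cubes. It consists of at most $Ckm$ cubes, and $\nu=\mu|_{Z^c}$ satisfies $\sigma_1(\nu|_{X_z})\le(1+\eta)(1+2\eta)$ for every $z$.

Let $\chi_z(x)=\prod_i\cos\big(\frac\pi2(x_i/L-z_i)\big)$ on $X_z$, and $\chi_z=0$ elsewhere. Then $\sum_z\chi_z^2=1$ and

$$0\le1-\sum_z\chi_z(x)\chi_z(y)=\tfrac12\sum_z(\chi_z(x)-\chi_z(y))^2\le C|x-y|^2/L^2.$$

By Eq. 4.1, $\|G_\nu-\sum_z\chi_zG_\nu\chi_z\|\le\eta$. Hence $\sigma_1(\nu)\le(1+\eta)(1+2\eta)+\eta\le1+5\eta$. Finally, apply Corollary 3.3 to $\mu|_Z$ and use Eq. 3.1. □

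### 4.3 Data on $\mathbb R^d$

**Proposition 4.4.** *The property in Proposition 4.3 holds with $m=CL^{d-1}\sqrt{\ln L}$.*

*Proof.* Choose an integer $r\le C\sqrt{\ln L}$ for which the last bound in Eq. 4.1 is at most $\eta$. Cut the box into parallel layers of thickness $r$, the last possibly thinner. Scan them in order, and add layers to a group until the restriction of $\nu$ to the group has $\sigma_1>1+\eta$. Then call the group complete, delete its last layer and the following one, and start a new group after them.

Suppose there are $q$ complete groups. Their mutual distances are at least $r$, so Weyl's inequality gives $\sigma_q(\nu)>1$. Thus $q\le R(\nu,1)$, and at most $2qr(2L)^{d-1}$ cubes were deleted. The remaining pieces are also at mutual distances at least $r$, and each has $\sigma_1\le1+\eta$. Their union has $\sigma_1\le1+2\eta$. □

Propositions 4.3 and 4.4, with $\eta/6$ in place of $\eta$, prove Theorem 1.1(a) for $d\ge3$.

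### 4.4 Data on $\mathbb R^2$

In the plane, entire layers can be replaced by a few small discs. We first prove a statement about planar networks (Lemma 4.5). In probabilistic terms, it says that some vertex is reached from equilibrium within the relaxation time, up to logarithms. Lemmas 4.6 and 4.7 transfer it to the Gaussian kernel.

For a probability measure $\rho$, we write $\rho f$ for the mean of $f$. For a graph, $\partial A$ is the edge boundary of a vertex set $A$, and $df_e$ is the difference of $f$ along the edge $e$.

**Lemma 4.5.** *Consider a connected simple planar graph on a set $V$ of $N\ge2$ vertices, with edge weights $b_e>0$ and a probability measure $\rho$ on $V$. Suppose that, for some $\gamma>0$,*

$$\mathcal D(f)\triangleq\sum_eb_e\,df_e^2\ge\gamma\operatorname{Var}_\rho f\quad\text{for all }f.$$

*Then there is a vertex $q$ such that*

$$(f(q)-\rho f)^2\le C\gamma^{-1}\ln^3N\cdot\mathcal D(f)\quad\text{for all }f.$$

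*Proof.* **Step 1: edge lengths.** Call $A\subset V$ *balanced* if $1/4\le\rho(A)\le3/4$. We construct lengths $\theta_e\ge0$ with

$$\theta(\partial A)\ge1\ \text{ for all balanced }A,\qquad\sum_e\theta_e^2/b_e\le C\gamma^{-1}\ln^2N. \tag{4.2}$$

If no set is balanced, take $\theta=0$. Otherwise, let $\delta$ minimize $\|\delta\|_b^2=\sum b_e\delta_e^2$ on the convex hull of the vectors $1_{\partial A}$ with $A$ balanced. Put $\theta_e=b_e\delta_e/\|\delta\|_b^2$. Minimality gives the first part of Eq. 4.2, and $\sum\theta_e^2/b_e=\|\delta\|_b^{-2}$.

The vector $\delta$ extends to a pseudometric on $V$, namely the probability that a random balanced set separates two vertices. Its mean under $\rho\times\rho$ is at least $3/8$. By Bourgain's theorem [6], there is a map $\Phi$ into a Euclidean space with

$$\delta(u,v)/(C\ln N)\le|\Phi(u)-\Phi(v)|\le\delta(u,v).$$

Applying the hypothesis to the coordinates of $\Phi$ gives $\|\delta\|_b^2\ge c\gamma/\ln^2N$, as required.

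**Step 2: a cycle without shortcuts.** Attach a new vertex of mass $0$ by a single edge of length $0$. Boundaries and complements are now taken in the enlarged graph, which we draw on the sphere. Call $U\subset V$ *admissible* if its complement is connected, $\theta(\partial U)<1$ and $\rho(U)\ge1/4$. By Eq. 4.2, such a set has $\rho(U)>3/4$. The set $V$ is admissible. Fix a minimal admissible $U$, and let $\lambda=\theta(\partial U)<1$.

The set $U$ is connected: if it split into two parts with no edges between them, the heavier part would be admissible. Thus the duals of the edges of $\partial U$ form a simple cycle $\Sigma$. It bounds a disc that contains exactly the vertices of $U$. Give each dual edge the length of its primal edge.

No dual path in this disc joins two vertices of $\Sigma$ by less than their distance along $\Sigma$. Otherwise, some chord would be shorter than both arcs between its endpoints. It would split the disc into two discs with boundaries shorter than $\lambda$, and the heavier one would give a smaller admissible set.

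For $A\subset V$, let $\Sigma_A$ consist of the edges of $\partial U$ whose endpoint in $U$ belongs to $A$. We claim that

$$\rho(A)<1/4,\quad\Sigma_A\ne\emptyset\quad\Longrightarrow\quad\theta(\partial A)\ge\theta(\Sigma_A)+1-\lambda. \tag{4.3}$$

Indeed, remove from $U$ the components of $A\cap U$ that are incident to $\partial U$. The new set is smaller, has a connected complement, and has mass above $1/2$. Its boundary has length at most $\lambda-\theta(\Sigma_A)+\theta(\partial A)$. By minimality, this length is at least $1$.

**Step 3: choice of the vertex.** Given additional lengths $\varphi_e\ge0$, call $A\subset V$ *cheap* if $\rho(A)\le1/2$ and $(\theta+\varphi)(\partial A)<1/4$. A cheap set has $\rho(A)<1/4$ by Eq. 4.2. We will find $\varphi$, vanishing on the added edge, with

$$\sum_e\varphi_e^2/b_e\le C\ln N\sum_e\theta_e^2/b_e, \tag{4.4}$$

and a vertex $q$ that lies in no cheap set.

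If $\lambda<1/2$, take $\varphi=0$ and let $q\in U$ be any endpoint of an edge of $\partial U$. Then Eq. 4.3 applies.

Suppose that $\lambda\ge1/2$. Let $F$ map $\Sigma$ once around the unit circle at the constant speed $2\pi/\lambda\le4\pi$. Since there are no shortcuts, each coordinate of $F$ extends to a $4\pi$-Lipschitz function of the dual vertices in the disc. Extend $F$ linearly along the interior dual edges.

There are at most $2N$ dual vertices. Hence at least half of the disc $|y|\le1/2$ is at distance at least $1/(4\sqrt N)$ from all their images. Choose $y$ uniformly in this part. Almost surely it lies on no edge image. Let $2\pi\varphi_e$ be the absolute value of the increment of $\arg(F-y)$ along the dual of $e$, and put $\varphi_e=0$ if $e$ has no endpoint in $U$.

On $\partial U$ we have $\varphi_e\le4\theta_e$. For an interior dual edge with an endpoint $p$, we have $\varphi_e\le C\theta_e/|F(p)-y|$. Integration in $y$ gives $\mathbb E\varphi_e^2\le C\theta_e^2\ln N$. Fix a $y$ for which Eq. 4.4 holds.

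For $A\subset U$, the image under $F$ of the oriented dual boundary of $A$ has an integer winding number around $y$. This number is additive in $A$, is at most $\varphi(\partial A)$ in absolute value, and equals $\pm1$ for $A=U$. If $A$ is cheap, Eq. 4.3 gives

$$\varphi(\partial(A\cap U))\le\varphi(\partial A)+4\theta(\Sigma_A)\le4(\theta+\varphi)(\partial A)<1.$$

So $A\cap U$ has winding number zero.

Suppose that cheap sets cover $U$, and take such a cover with $\sum|A|$ minimal. Any nonnegative edge weights $w$ satisfy

$$w(\partial(A\setminus A'))+w(\partial(A'\setminus A))\le w(\partial A)+w(\partial A').$$

If two members of the cover intersected, one could therefore be replaced by a smaller cheap set. So they are disjoint, and $U$ has winding number zero. This contradiction produces $q$.

**Step 4: conclusion.** Let $f_0$ be a $\rho$-median of $f$. For every level strictly between $f(q)$ and $f_0$, the side of that level containing $q$ has mass at most $1/2$ and is not cheap. Integrating over the levels gives

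$$\tfrac14|f(q)-f_0|\le\sum_e(\theta_e+\varphi_e)|df_e|\le\big(C\gamma^{-1}\ln^3N\cdot\mathcal D(f)\big)^{1/2}.$$

Finally, $(f_0-\rho f)^2\le\operatorname{Var}_\rho f\le\mathcal D(f)/\gamma$. □

The Gaussian affinities form a complete graph, so Lemma 4.5 does not apply to them directly. The substitute for planarity is that links which nearly cross are themselves strongly linked.

**Lemma 4.6.** *Let $r\ge1$. If the segments $[x,y]$ and $[x',y']$ have lengths at most $r$ and are at distance at most $3/r$, then*

$$g(x,y)g(x',y')\le C\big(g(x,x')g(y,y')+g(x,y')g(y,x')\big).$$

*Proof.* Translate the second segment by at most $3/r$ so that the segments meet, say at the origin. This changes each squared distance by at most $21$. Now $x=\alpha u$, $y=-\beta u$, $x'=\alpha'u'$ and $y'=-\beta'u'$, with unit vectors $u,u'$ and nonnegative coefficients. If $u\cdot u'\ge0$, then

$$|x-x'|^2+|y-y'|^2\le\alpha^2+\beta^2+\alpha'^2+\beta'^2\le|x-y|^2+|x'-y'|^2.$$

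Otherwise, the same holds with $x'$ and $y'$ exchanged. □

**Lemma 4.7.** *Let $d=2$, and let $\nu$ be light and supported in a box. Suppose that $\sigma_1(\nu)\ge1$ and $\sigma_2(\nu)\le(1-\gamma)\sigma_1(\nu)$, where $L^{-3}\le\gamma\le1$. Then there is a union $Z$ of at most $C\ln L$ unit squares with*

$$\sigma_1(\nu|_{Z^c})\le(1-c\gamma/\ln^6L)\,\sigma_1(\nu).$$

*Proof.* Let $\psi>0$ be the leading unit eigenvector of $G_\nu$. Put

$$\rho_x=\psi_x^2,\qquad a_{xy}=\frac{\psi_x(G_\nu)_{xy}\psi_y}{\sigma_1(\nu)},\qquad\mathcal E(v)=\tfrac12\sum_{x,y}a_{xy}(v_x-v_y)^2.$$

Then $\sum_ya_{xy}=\rho_x$, and

$$\mathcal E(v)=\|\psi v\|^2-\frac{\langle G_\nu\psi v,\psi v\rangle}{\sigma_1(\nu)}\ge\gamma\operatorname{Var}_\rho v. \tag{4.5}$$

Let $r=\lceil7\sqrt{\ln L}\rceil$. Call an ordered pair $(x,y)$ *short* if $|x-y|\le r$, allowing $x=y$. By Eq. 4.1, the other pairs have total weight $\sum a_{xy}\le L^{-20}$.

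**A planar network.** Divide the box into $N\le L^3$ square cells of side $1/r$. Let $Q_x$ be the cell of $x$, and regard $\rho$ also as a measure on cells. Let $\mathcal J_Q$ be the set of short pairs whose segment meets the closure of $Q$, and put $a_Q=\sum_{\mathcal J_Q}a_{xy}$. Join cells that share a side by an edge of weight

$$b_{QQ'}=\min(a_Q,a_{Q'})+L^{-17}.$$

Let $\mathcal D$ be the quadratic form of this planar network.

Given a function $f$ on cells, put $v_x=f(Q_x)$. A short pair is joined by a path of at most $Cr^2$ cells whose closures meet its segment. The pairs routed through an edge $QQ'$ have total weight at most $\min(a_Q,a_{Q'})$. Every other pair is joined by a path of at most $N$ cells. The Cauchy–Schwarz inequality gives $\mathcal E(v)\le Cr^2\mathcal D(f)$.

By Eq. 4.5 and Lemma 4.5, some cell $Q_0$ satisfies

$$(f(Q_0)-\rho f)^2\le C\gamma^{-1}\ln^4L\cdot\mathcal D(f)\quad\text{for all }f. \tag{4.6}$$

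Let $Z$ be the union of the unit squares within distance $r+1$ of $Q_0$. There are at most $C\ln L$ of them.

**From data points to cells.** Let $0\le v\le1$ vanish on $Z$. Define

$$f(Q)=a_Q^{-1}\sum_{(x,y)\in\mathcal J_Q}a_{xy}v_x,$$

with $f(Q)=0$ if $a_Q=0$. Then $0\le f\le1$ and $f(Q_0)=0$. Let $\mathcal E_Q$ be the sum of $a_{xy}(v_x-v_y)^2$ over all $x,y$ within distance $r+1$ of $Q$. Then $\sum_Q\mathcal E_Q\le Cr^4\mathcal E(v)$.

Let $Q,Q'$ be equal or adjacent cells with $a_Qa_{Q'}>0$. Draw $(x,y)\in\mathcal J_Q$ and $(x',y')\in\mathcal J_{Q'}$ independently, with probabilities proportional to their weights. Let $\Delta$ be the smallest of the four differences $|v_s-v_{s'}|$, where $s\in\{x,y\}$ and $s'\in\{x',y'\}$.

Since $a_{xy}$ has the form $u_xu_yg(x,y)$, Lemma 4.6 gives

$$a_{xy}a_{x'y'}\le C(a_{xx'}a_{yy'}+a_{xy'}a_{yx'}).$$

Multiplying by $\Delta^4$ and summing yields $a_Qa_{Q'}\mathbb E\Delta^4\le C\mathcal E_Q^2$. Also, $a_Q\mathbb E(v_x-v_y)^2$ and $a_{Q'}\mathbb E(v_{x'}-v_{y'})^2$ are at most $\mathcal E_Q$. Since $|v_x-v_{x'}|\le\Delta+|v_x-v_y|+|v_{x'}-v_{y'}|$, we obtain

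$$\min(a_Q,a_{Q'})\,\mathbb E(v_x-v_{x'})^2\le C\mathcal E_Q.$$

Summing this over adjacent cells and over equal cells gives, respectively,

$$\mathcal D(f)\le Cr^4\mathcal E(v)+2L^{-14},\qquad\sum_x\rho_x(v_x-f(Q_x))^2\le Cr^4\mathcal E(v)+L^{-20}. \tag{4.7}$$

**Conclusion.** Suppose that the assertion fails with a small constant $c$. The leading eigenvector of $\nu|_{Z^c}$ then gives a function $v\ge0$ that vanishes on $Z$, with $\rho(v^2)=1$ and $\mathcal E(v)<c\gamma/\ln^6L$. By Eq. 4.5, $\operatorname{Var}_\rho v\le1/100$.

Replace $v$ by $\min(v,1)$. This does not increase $\mathcal E(v)$, and leaves $\rho v\ge3/4$. The second part of Eq. 4.7 gives $\rho f\ge1/2$. The first part and Eq. 4.6 give

$$\tfrac14\le C\gamma^{-1}\ln^4L\,\big(\ln^2L\cdot\mathcal E(v)+L^{-14}\big)\le Cc+CL^{-11}\ln^4L.$$

This is false for small $c$ and large $L$. □

It remains to remove the assumption of a spectral gap.

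**Proposition 4.8.** *For $d=2$, the property in Proposition 4.3 holds with $m=C\ln^{10}L$.*

*Proof.* Let $k=R(\nu,1)$, which we may assume positive. Put $\Lambda=\lceil3\ln L\rceil$. The total mass of $\nu$, which equals $\operatorname{tr}G_\nu$, is at most $e^\Lambda$.

We show that if $\sigma_1(\nu)\le e^{2\beta}$, where $\eta/2\le\beta\le C$, then deleting $Ck\Lambda^9$ squares achieves $\sigma_1\le e^\beta$. By Eq. 4.1, we can start with a constant $\beta$. After $O(\Lambda)$ halvings of $\beta$ we reach $\sigma_1\le e^\eta\le1+2\eta$, which proves the proposition.

Put $p=\lceil\Lambda/\beta\rceil$ and $\gamma=1/(4\Lambda p)$. Then $\gamma\ge L^{-3}$. Let $\nu$ denote the current dataset, and suppose that $\sigma\triangleq\sigma_1(\nu)>e^\beta$. At most $k$ eigenvalues exceed $1$, so

$$\operatorname{tr}G_\nu^p\le k\sigma^p+\operatorname{tr}G_\nu\le(k+1)\sigma^p. \tag{4.8}$$

We find a restriction $\nu'$ with a spectral gap, starting from $\nu'=\nu$. Suppose that $\sigma_2(\nu')>(1-\gamma)\sigma_1(\nu')$, and let $\phi$ be a second eigenvector. It takes both signs. On $\{\phi>0\}$ we have $G_{\nu'}\phi_+\ge\sigma_2(\nu')\phi_+$, and similarly for $-\phi$. So the restrictions to both sign sets have $\sigma_1\ge\sigma_2(\nu')$. Pass to the one of smaller mass, and repeat.

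After $j\le2\Lambda$ repetitions, the mass is at most $2^{-j}e^\Lambda$, while

$$\sigma_1(\nu')^p\ge(1-\gamma)^{2\Lambda p}\sigma^p\ge\sigma^p/2\ge1.$$

The mass is at least $\sigma_1(\nu')$, so the procedure stops before $2\Lambda$ repetitions. Apply Lemma 4.7 to the final $\nu'$, and delete the resulting set $Z$ from $\nu$.

The decrease of $\operatorname{tr}G_\nu^p$ is the total weight of the closed walks of length $p$ that visit $Z$. All weights are positive, so it is at least the corresponding decrease for $\nu'$. By monotonicity of the eigenvalues, the latter is at least

$$\sigma_1(\nu')^p-\sigma_1(\nu'|_{Z^c})^p\ge\tfrac12\sigma^p\big(1-e^{-cp\gamma/\Lambda^6}\big)\ge c\sigma^p/\Lambda^7.$$

By Eq. 4.8, each deletion multiplies the trace by at most $1-c/(k\Lambda^7)$. The trace starts below $e^{C\Lambda}$, and exceeds $1$ as long as $\sigma>e^\beta$. Hence there are at most $Ck\Lambda^8$ deletions, each of at most $C\Lambda$ squares. □

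Propositions 4.3 and 4.8, with $\eta/6$ in place of $\eta$, complete the proof of Theorem 1.1(a).

## 5 Datasets that require large samples

This section proves Theorem 1.1(b).

On the line, take $k$ pairs of points with affinity $3/4$ within each pair, and let the distances between the pairs tend to infinity. Then $\sigma_{k+1}\to1/4$, while the distance from any column to the span of the others tends to $7/20>\frac54\cdot\frac14$. So, for sufficiently distant pairs, all $2k$ columns are needed.

This example embeds in every $\mathbb R^d$. In higher dimensions we may therefore assume that $\eta$ is small.

### 5.1 From lattice graphs to datasets

We first replace each site of a lattice set by two nearby points, so that the leading eigenvector is comparable to a constant.

**Lemma 5.1.** *There is an $h=h(d)\ge3$ with the following property. For every finite $V\subset\mathbb Z^d$ there are $t_a\in(0,1)$ such that the kernel matrix of the points*

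$$x_{a,\pm}=ha\pm t_ae_1,\qquad a\in V,$$

*has its spectrum in $[1/4,3/2]$, and satisfies $G\psi=\frac32\psi$ for a vector $\psi$ with entries in $[1/2,3/2]$.*

*Proof.* Use the parameters $\kappa_a=e^{-4t_a^2}\in[1/4,1/2]$ and $\beta_a\in[-1/2,1/2]$, and put $\psi_{a,\pm}=1\pm\beta_a$. Choose $h$ so that the affinities from any point to all other pairs sum to at most $1/12$. The contribution $E_{a,\pm}$ of those pairs to $(G\psi)_{a,\pm}$ then lies in $[0,1/8]$. The equation $G\psi=\frac32\psi$ is equivalent to

$$\kappa_a=\frac{1-E_{a,+}-E_{a,-}}2,\qquad\beta_a=\frac{E_{a,+}-E_{a,-}}{1+2\kappa_a}.$$

The right-hand sides map the parameter box continuously into itself. Brouwer's theorem gives a solution. Since $\psi>0$, the largest eigenvalue is $3/2$. The smallest is at least $1-\frac12-\frac1{12}$. □

**Lemma 5.2.** *Let $\Gamma$ be a finite subgraph of the lattice $\mathbb Z^d$, and let $\ell\ge1$. Suppose that*

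$$\sum_{a\in\Gamma}(f(a)-\bar f)^2\le C\ell^2\sum_{e\in\Gamma}df_e^2\quad\text{for all }f, \tag{5.1}$$

*where $\bar f$ is the average of $f$. Apply Lemma 5.1 to the vertex set $V$ of $k$ disjoint translates of $\Gamma$. If $\eta\le c\ell^{-2}$ and $\mathrm{err}_{\rm ID}(S)\le(1+\eta)\sigma_{k+1}$, then every $f:V\to\mathbb R$ that vanishes at the sites of the points of $S$ satisfies*

$$\mathcal Q(f)\triangleq\sum_{a,b\in V}e^{-|a-b|^2}(f(a)-f(b))^2\ge c\ell^{-2}\sum_{a\in V}f(a)^2. \tag{5.2}$$

*Proof.* For a function $u$ on the data,

$$\big\langle(\tfrac32-G)\psi u,\psi u\big\rangle=\tfrac12\sum_{x,y}\psi_x\psi_y\,g(x,y)(u_x-u_y)^2. \tag{5.3}$$

Affinities within a pair and between pairs at adjacent sites are at least $c$. Impose the $k$ conditions that $u$ have average zero on the points $x_{a,+}$ of each translate. Then Eq. 5.1 bounds Eq. 5.3 from below by $c\ell^{-2}\|\psi u\|^2$. Thus $\sigma_{k+1}\le\frac32-c\ell^{-2}$. By the assumption on $\eta$, also $\mathrm{err}_{\rm ID}(S)\le\frac32-c\ell^{-2}$, with a smaller $c$.

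Put $u(x_{a,\pm})=f(a)$, $z=\psi u$ and $v=G^{-1}z$. Then $B^Tv=z|_S=0$, so $(G-BP)^Tv=z$ for every $P$. It follows that

$$\|v\|^2\ge(\tfrac49+c\ell^{-2})\|z\|^2.$$

On the other hand, $t^{-2}\le\frac49+C(\frac32-t)$ on $[1/4,3/2]$, and $|x_{a,\pm}-x_{b,\pm}|\ge|a-b|$ for all choices of signs. Hence Eq. 5.3 gives $\|v\|^2\le\frac49\|z\|^2+C\mathcal Q(f)$. □

### 5.2 Data on $\mathbb R^2$

**Proposition 5.3.** *Theorem 1.1(b) holds for $d=2$.*

*Proof.* Let $\Gamma$ be the $\ell\times\ell$ grid with $\ell=\lfloor c\eta^{-1/2}\rfloor$. It satisfies Eq. 5.1. For each site $s$ of a sample point, put

$$f_s(a)=\min\Big(1,\frac{2\ln(1+|a-s|)}{\ln\ell}\Big).$$

This function differs from $1$ only when $|a-s|<\sqrt\ell$. If $|a-s|\le|b-s|$, then

$$|f_s(a)-f_s(b)|\le\frac{2|a-b|}{(1+|a-s|)\ln\ell}.$$

Summation gives $\mathcal Q(f_s)\le C/\ln\ell$. Let $f=\min_sf_s$, with $f=1$ if $S$ is empty. Then $\mathcal Q(f)\le C|S|/\ln\ell$.

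We may assume that $|S|\le k\ln\ell$. Then $f=1$ on at least half of the $k\ell^2$ sites, and Eq. 5.2 gives $|S|\ge ck\ln\ell$. □

### 5.3 Data on $\mathbb R^d$, $d\ge3$

From dimension three onward, chains of data points can pass each other with negligible interaction. We use such chains as the edges of an expander.

**Proposition 5.4.** *Theorem 1.1(b) holds for $d\ge3$.*

*Proof.* Let $s=\lceil2\sqrt{\ln(1/\eta)}\rceil$, let $m$ be the largest even integer below $c\eta^{-1/2}/s$, and put $\ell=ms$.

**The expander.** Consider the $8$-regular graph on $\mathbb Z_m^2$ that joins $(a,b)$ to

$$(a\pm2b,b),\quad(a\pm(2b+1),b),\quad(a,b\pm2a),\quad(a,b\pm(2a+1)).$$

Its spectral gap is bounded below independently of $m$ (Margulis, Gabber–Galil; see [17, Section 8]). Place a copy on every coordinate $2$-plane of $\mathbb Z_m^{d-1}$ and on all translates of these planes. Subadditivity of variance on product spaces gives

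$$\sum_p(F(p)-\bar F)^2\le C\sum_{pp'\text{ an edge}}(F(p)-F(p'))^2. \tag{5.4}$$

Discard loops. Every remaining edge changes one coordinate. If an edge $pp'$ in direction $e_i$ has cyclic length below $m/4$, replace it by two edges through $p'+\frac m2e_i$. The degrees remain bounded and Eq. 5.4 persists. After identifying the vertices with $\{0,\dots,m-1\}^{d-1}$, every edge has length at least $m/4$.

**The embedding.** Represent a vertex $p$ by the vertical lattice path $\{2p\}\times\{0,\dots,Cm\}$, which we call its *pole*. Each axis-parallel line carries $O(m)$ edges. So we can assign heights in $\{0,\dots,Cm\}$ to the edges such that edges of equal height have the same direction and lie on different lines.

For each direction $i\le d-1$, fix another direction $j\le d-1$. This is where $d\ge3$ is used. Represent an edge $pp'$ of direction $i$ by the horizontal lattice path

$$2p\ \to\ 2p+e_j\ \to\ 2p'+e_j\ \to\ 2p'$$

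at its assigned height. We call this path a *bridge*. The interiors of the bridges are disjoint and avoid the poles.

Dilate the whole configuration by $s$ and subdivide it into unit edges. In the resulting graph $\Gamma$, every pole and every bridge has length between $c\ell$ and $C\ell$. Two sites at Euclidean distance below $s$ lie on the same dilated edge or on incident ones. Their graph distance is therefore at most $C$ times their Euclidean distance.

To verify Eq. 5.1, let $F(p)$ be the value of $f$ at the base of pole $p$. Let $E_p$ be the sum of $df_e^2$ over that pole and its bridges. For a site $a$ on these paths, $(f(a)-F(p))^2\le C\ell E_p$. For an edge $pp'$, $(F(p)-F(p'))^2\le C\ell(E_p+E_{p'})$. By Eq. 5.4,

$$\sum_a(f(a)-\bar F)^2\le C\ell^2\sum_pE_p+C\ell\sum_p(F(p)-\bar F)^2\le C\ell^2\sum_edf_e^2.$$

Thus Lemma 5.2 applies to $k$ translates of $\Gamma$, which we place at mutual distances at least $s$.

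**The test function.** For each point of $S$, mark the pole containing its site, or else the two poles of the bridge containing it. Let $f=0$ on marked poles and $f=1$ on the other poles, and interpolate linearly along the bridges.

Then $f$ vanishes at the sites of $S$. It differs from $1$ at no more than $C\ell|S|$ sites, and changes by at most $C/\ell$ along an edge of $\Gamma$. Treating separately the pairs at distance below $s$ and the rest, we get

$$\mathcal Q(f)\le C\ell|S|\big(\ell^{-2}+e^{-s^2/2}\big)\le C|S|/\ell.$$

We may assume that $|S|\le km^{d-1}/4$. Then at least half of the poles are unmarked, so $\sum f(a)^2\ge ckm^{d-1}\ell$. Eq. 5.2 yields

$$|S|\ge ckm^{d-1}\ge ck\big(\eta\ln(1/\eta)\big)^{-(d-1)/2}.\qquad\square$$

## Conclusions

In fixed dimension and for fixed $\eta$, a sample of $O(k)$ data points reproduces the spectral accuracy of the rank-$k$ SVD of any Gaussian kernel matrix within a factor $1+\eta$. The exponent of $1/\eta$ in the optimal oversampling is $0$ for $d\le2$ and $(d-1)/2$ for $d\ge3$.

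Three questions remain open:

1. What are the exact powers of the logarithms? In particular, do $O(k\ln(1/\eta))$ points suffice in the plane?
2. Our samples come from a specific construction. Does the pivoted QR selection used in [4] satisfy a comparable bound?
3. For data on a smooth manifold, can the ambient dimension be replaced by the intrinsic one?
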